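# How many questions does polynomial-time belief updating need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the belief update problem of De Raedt and Bruynooghe, a knowledge base must be changed so that it satisfies a set of integrity constraints, with the help of an oracle that knows the intended interpretation. We study how many membership questions a polynomial-time procedure must ask when the constraints are functor-free clauses with at most $k$ literals.

Assume NP ≠ RP. If the knowledge base is wrong on $d$ ground atoms, then as $k\to\infty$ the optimal worst-case number of questions is $(1-o(1))kd$ for deterministic procedures and $(\frac12\pm o(1))kd$ in expectation for randomized ones. In terms of the total number $n$ of ground atoms, every procedure needs $(1-O(\log k/k))n$ questions on some instances, even to insert a single fact.

Without any complexity assumption, a new randomized procedure asks at most $(1-\frac1{30k})n$ questions in expectation. Under NP ≠ RP, the fraction of questions that can be saved is thus determined up to a factor $O(\log k)$.

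*Keywords.* Belief updating, knowledge base updating, integrity constraints, oracle, membership queries, query complexity, satisfiability, zero knowledge.

## 1. Introduction

De Raedt and Bruynooghe [6] introduced belief updating as a common generalization of knowledge base updating and incremental concept-learning. Their procedure, built on Shapiro's work [22], takes a violated integrity constraint, questions the user until an error is found, and repairs that error. They regard the user as an oracle that prunes a search which could otherwise be done by backtracking. They also suggest a heuristic for consulting the user less often. They do not say how many questions are needed.

With unlimited time none are needed, since one can search for a model of the constraints. With unlimited questions no search is needed, since one can ask for the whole intended interpretation. The quantity of interest is therefore the number of questions needed *in polynomial time*.

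Let the constraints have at most $k$ literals each, let there be $n$ ground atoms, and let the knowledge base be wrong on $d$ of them. We prove the following bounds. The lower bounds are worst-case, assume NP ≠ RP, and are asymptotic in $k$. For randomized procedures we count the expected number of questions.

| Procedures | Sufficient | Necessary |
|---|---|---|
| deterministic, in terms of $d$ | $kd$ | $(1-o(1))\,kd$ |
| randomized, in terms of $d$ | $\frac{k+1}{2}\,d$ | $(\frac12-o(1))\,kd$ |
| randomized, in terms of $n$ | $(1-\frac1{30k})\,n$ | $(1-O(\frac{\log k}{k}))\,n$ |

The first two upper bounds are easy and are attained by the diagnosis loop of [6] applied to facts. That loop is therefore asymptotically optimal, including the leading constant. The main contributions are the three lower bounds and the last upper bound, which needs a new algorithm.

Section 2 fixes the framework and Section 3 states the problem. Section 4 gives the algorithms, and Section 5 proves the bounds. Sections 6, 7 and 8 contain a discussion, related work and conclusions.

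## 2. A logical framework

As in [6], the language has no functors. A *knowledge base* is a finite set of definite clauses, and its meaning is its least Herbrand model.

**Definition 2.1.** An *integrity constraint* is a clause $B_1,\ldots,B_s\rightarrow A_1,\ldots,A_t$, whose right-hand side is read as a disjunction. Its *width* is $s+t$. A *theory of width $k$* is a finite list of constraints of width at most $k$. A knowledge base *satisfies* a theory if its least Herbrand model does.

We assume a fixed bound on the number of variables per clause, both in the input and in the updated knowledge base. Ground instances and least models can then be computed in polynomial time. From now on all constraints are ground, "atom" means ground atom, and $n$ is the number of atoms. The width $k$ is a constant.

Any interpretation can be stored as a set of ground facts. For intensional predicates this takes auxiliary extensional predicates, as explained in [6, Section 2]. Finding a knowledge base that satisfies a theory is thus equivalent to finding a model of the theory.

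We identify false and true with $0,1\in\mathbb F_2$. The weight of a vector $x$ is written $|x|$, and $[m]=\{1,\ldots,m\}$.

## 3. Problem-specification

There is an unknown *intended interpretation* $I$. A *membership question* asks for the value of one atom in $I$. Repeated questions are counted once. The belief update problem is the following.

- *Given*: a knowledge base $KB$, a theory $IT$ that $KB$ satisfies, a further constraint $IC$, and an oracle for membership questions about a model $I$ of $IT\cup\{IC\}$.
- *Find*: a knowledge base that satisfies $IT\cup\{IC\}$.

We write $d$ for the number of atoms on which $I$ differs from the least model of $KB$.

**Definition 3.1.** An *updater for width $k$* is a polynomial-time algorithm, possibly randomized, that solves this problem whenever $IT\cup\{IC\}$ has width $k$.

A bound on the questions of an updater has to hold for every instance and every $I$. Averages are taken only over the updater's own random choices. Our algorithms return a knowledge base that agrees with all answers received, but the lower bounds do not require this.

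A weaker notion is convenient for the lower bounds.

**Definition 3.2.** A *$(k,b)$-solver* is a randomized polynomial-time algorithm with the following property, for some constant $\alpha>0$. Given a theory of width $k$ on $n$ atoms and an oracle for any of its models, it asks at most $bn$ questions and returns a model with probability at least $\alpha$.

Instances of bounded size can be solved without questions, so we always take the instances to be large.

**Lemma 3.3.** *Let $0\le a<b$. If an updater for width $k+1$ asks at most $an$ questions on average, then there is a $(k,b)$-solver.*

**Proof.** Given a theory, add a new atom $g$ to the left-hand side of every constraint. The empty knowledge base satisfies the result. Run the updater with $IC=(\rightarrow g)$, and stop it if it tries to exceed $bn$ questions. By Markov's inequality it finishes with probability at least $1-a/b-o(1)$. □

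## 4. The method

### 4.1. Two updaters

When all predicates are extensional, the procedure of [6] reduces to Algorithm 1.

```
J := the least model of KB
while some constraint C is false in J do
    ask about the atoms of C, one at a time,
        until an answer differs from J
    change J on that atom
endwhile
return the facts true in J
```
*Algorithm 1. Diagnosing violated constraints.*

If $KB$ contains many errors, Algorithm 1 may ask about every atom. Algorithm 2 sets a few atoms aside at random and tries to guess them.

The idea is as follows. Consider a constraint that the answers leave unsatisfied. Every literal of it that is true in $I$ must have been set aside, whereas each false literal is unlikely to have been. So we guess that *all* its remaining literals are true.

```
put each atom in U, independently, with probability p = 1/(16k)
ask about every atom outside U
v := the partial interpretation given by the answers
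while some constraint has no literal that is true in v do
    C := the first such constraint
    if C contains atoms on which v is undefined
    then define v on all of them so that their literals in C are true
                                                     (guessing step)
    else ask about all atoms of C and copy the answers into v
                                                     (asking step)
    endif
endwhile
return the facts true in v
```
*Algorithm 2. Guessing before asking. The order of the constraints is fixed in advance.*

### 4.2. An example session

Take the following constraints, in this order.

```
(1) → parent(eva,tom)
(2) parent(eva,tom) → father(eva,tom), mother(eva,tom)
(3) mother(eva,tom) → female(eva)
(4) father(eva,tom), mother(eva,tom) →
```

Suppose that only the `father` atom is false in $I$, and that $U$ contains all atoms except the `parent` atom.

The answer about `parent` satisfies (1). Constraint (2) leads to the guesses `father` and `mother`, one of which is wrong. Constraint (3) leads to the correct guess `female`. Constraint (4) is now false, so its two atoms are asked and the wrong guess is withdrawn. The atom `female(eva)` is never asked.

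Had `female(eva)` been outside $U$, the steps for (2) and (4) would have been the same. The analysis rests on this observation.

## 5. Theoretical properties

### 5.1. Upper bounds

**Theorem 5.1.** *Algorithm 1 is an updater for width $k$ that asks at most $kd$ questions. If it takes the atoms of $C$ in random order, it asks at most $(k+1)d/2$ on average.*

**Proof.** The selected constraint is true in $I$ and false in $J$, so $I$ and $J$ differ on one of its atoms. Such an atom is found within $k$ questions, and within $(k+1)/2$ on average if the order is random. Each round removes one of the $d$ differences. □

**Theorem 5.2.** *Algorithm 2 is an updater for width $k$ that asks at most $(1-\frac1{30k})n$ questions on average.*

**Proof.** Fix the theory and $I$. The run is then determined by $U$, and we call it $R(U)$. Put $\beta=kp=1/16$.

(1) *Termination.* Each atom is guessed at most once. In an asking step the selected constraint is false in $v$ and true in $I$, so a wrong guess is permanently corrected. Hence $R(U)$ has at most $|U|$ steps of each kind. At the end every constraint has a true literal.

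(2) *Removing the clean steps.* Call a guessing step *clean* if all its guesses agree with $I$, and *faulty* otherwise. Let $A\subseteq U$ be the set of all atoms guessed in faulty steps. We claim that $R(A)$ consists of exactly the faulty steps and the asking steps of $R(U)$.

At any moment of $R(U)$, let $v'$ extend $v$ by giving the undefined atoms outside $A$ their values in $I$. Initially $v'$ is the starting point of $R(A)$. A clean step does not change $v'$.

In any other step, the undefined atoms of the selected constraint $C$ all lie in $A$, so $v$ and $v'$ agree on $C$. The constraints before $C$ are satisfied by $v$, hence by $v'$. Thus $R(A)$ also selects $C$ and makes the same change. When $R(U)$ stops, $v'$ satisfies all constraints, and $R(A)$ stops too. This proves the claim.

(3) *The set $A$ is small.* Consider an event $H$ that specifies the constraints selected and the atoms guessed in steps $1,\ldots,s-1$, and also the constraint $C$ selected in step $s$. Let $D$ be the set of atoms guessed before step $s$.

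An atom of $C$ outside $D$ whose literal is true in $I$ must lie in $U$, since otherwise $C$ would be satisfied. These atoms are precisely the correct guesses of step $s$. Their number $a$ is therefore determined by $H$.

Now let $x\notin D$ be an atom of $C$ whose literal is false in $I$. Suppose that $U$ belongs to $H$ and contains $x$. Then $x$ occurs in no constraint selected earlier, for otherwise it would have been guessed. Giving $x$ its intended value from the start therefore satisfies none of those constraints, and does not satisfy $C$. It also leaves satisfied constraints satisfied. So $U\setminus\{x\}$ belongs to $H$ as well. It follows that
$$\Pr[H,\ x\in U]\le\frac p{1-p}\Pr[H,\ x\notin U],$$
that is, $\Pr[x\in U\mid H]\le p$.

The number $f$ of wrong guesses in step $s$ thus satisfies $\mathbb E[f\mid H]\le\beta$. The step contributes at most $(a+1)f$ atoms to $A$. Over a whole run the numbers $a$ sum to at most $|U|$, and there are at most $2|U|$ steps. Summing over all $s$ and $H$ gives
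$$\mathbb E|A|\le3\beta pn.$$

(4) *The asking steps meet few other atoms of $U$.* For a set $B$ of atoms, let $Q(B)$ be the set of atoms outside $B$ that occur in the asking steps of $R(B)$. By (1), $|Q(B)|\le k|B|$. Put $X_B=|Q(B)\cap U|$. By (2), at most $|A|+X_A$ atoms of $U$ are asked.

For fixed $B$, the variable $X_B$ is independent of the event $B\subseteq U$. Since $A$ is one of the subsets of $U$,
$$\mathbb E\,\beta^{|A|-X_A}\le\sum_B(p\beta)^{|B|}\Bigl(1+\frac p\beta\Bigr)^{k|B|}\le\sum_B(e\beta p)^{|B|}\le\exp(e\beta pn).$$
Jensen's inequality gives $(\mathbb EX_A-\mathbb E|A|)\ln16\le e\beta pn$. As $\ln16>e$, we obtain $\mathbb EX_A\le4\beta pn$.

On average, then, at most $7\beta pn$ atoms of $U$ are asked. The expected number of atoms never asked is at least $\frac9{16}pn>n/(30k)$. □

### 5.2. A linear lower bound for width three

For width two no questions are needed, because 2-satisfiability is in P. For width three we show that a constant fraction of the atoms must be asked. Sections 5.3 and 5.4 amplify this bound.

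The plan is to turn a circuit into a theory whose oracle can be imitated without knowing a satisfying input. We use two known results.

Let $\mathbb F$ be the field with 256 elements, and let $\circ$ denote the coordinatewise product. The *head* of a word of length $m+N$ is its first $m$ coordinates, and its *tail* is the rest.

**Fact 5.3** (Algebraic-geometry codes [5, 8, 23]). *In time polynomial in $m$ one can compute a number $N=O(m)$, a linear code $\mathcal A\subseteq\mathbb F^{m+N}$ containing the all-one word, and a linear map $\lambda:\mathbb F^N\to\mathbb F^m$, such that:*

*(a) the projection of $\mathcal A$ onto any $2m$ coordinates is surjective;*

*(b) for all $a,b\in\mathcal A$, the map $\lambda$ sends the tail of $a\circ b$ to its head.*

To obtain this form, take a curve of the Garcia–Stichtenoth tower [8] with genus $m\le g_0=O(m)$. It has at least $15g_0$ rational points. Put $N=4g_0+4m+1$. Evaluate at $m+N$ points the functions whose only pole is at the point at infinity and has order at most $2g_0+2m$. Riemann–Roch gives (a). A product of two such functions has pole order below $N$, which gives (b). The code is constructible in polynomial time by [23].

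**Fact 5.4** (Linear PCPs of proximity [3]; see Section 8.4 there for linearity). *For every $\rho>0$ there are constants $w_0,\eta_0>0$ and a polynomial-time algorithm that does the following. Given a linear code $K\subseteq\mathbb F_2^M$, it outputs a list of homogeneous linear equations in $M$ input variables and some auxiliary variables, with at most $w_0$ variables per equation. Every word of $K$ extends to a solution. If an assignment violates at most a fraction $\eta_0$ of the equations, its input part is within distance $\rho M$ of $K$.*

We need a regular form of this fact. Write $K^{(L)}$ for $K$ with every coordinate repeated $L$ times.

**Lemma 5.5.** *For every $\rho>0$ there are constants $w\ge2$ and $0<\eta\le\rho$ with the following property. From a linear code $K\subseteq\mathbb F_2^M$ one can compute in polynomial time a number $L$ and a binary matrix $T$ with $E=ML$ distinguished input columns $(j,\ell)\in[M]\times[L]$, such that:*

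*(a) $T$ has at most $wE$ rows and at most $wE$ columns, each with at most $w$ ones;*

*(b) the restriction of $\ker T$ to the input columns is $K^{(L)}$;*

*(c) if $|Tc|\le\eta E$, then the input part of $c$ is within distance $\rho E$ of $K^{(L)}$.*

**Proof.** Apply Fact 5.4 with $\rho/2$. Append equations with at most three variables each that compute the parity checks of $K$ in fresh variables and set them to zero. Repeat the original equations so that they form at least half of the list. The solutions now project exactly onto $K$, and the soundness statement holds with $\eta_0/2$.

Let $L$ be any multiple of the length of this list, and repeat the list until it has $E=ML$ equations.

Next use the expander replacement of [19]. Give every occurrence of a variable its own column. Give input variable $j$ a further $L$ columns $(j,\ell)$. On the columns belonging to each variable, place a bounded-degree graph in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges. The rows of $T$ are the $E$ equations, together with one equality for each edge. Properties (a) and (b) are immediate.

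Let $\eta=\min(\eta_0,\rho)/2$ and suppose $|Tc|\le\eta E$. Give each variable the majority value of its columns. The number of columns in a minority is at most the number of violated equalities, and each column occurs in at most one of the $E$ equations. So the majority assignment violates at most $\eta E$ equations, and its input part is within $\rho M/2$ of $K$. The input part of $c$ is then within $\rho E/2+\eta E\le\rho E$ of $K^{(L)}$. □

**Lemma 5.6.** *Let $y$ be a uniformly random solution of a solvable binary system $Gy=u$. Adaptive questions about coordinates of $y$ can be answered in polynomial time, with exactly the right distribution, using only values $\langle c,u\rangle$ for vectors $c$ such that $c^{\mathsf T}G$ is supported on the coordinates asked so far, the current one included.*

**Proof.** When $y_j$ is asked, use Gaussian elimination to look for such a $c$ with $j$ in the support of $c^{\mathsf T}G$. If one exists, $y_j$ is determined by $\langle c,u\rangle$ and the earlier answers. If none exists, $y_j$ is uniform given $u$ and the earlier answers, and we toss a coin. □

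**Theorem 5.7.** *There is a constant $\varepsilon\in(0,1)$ such that, unless NP = RP, there is no $(3,\varepsilon)$-solver, and no updater for width 3 asks at most $\varepsilon n/2$ questions on average.*

**Proof.** We use a solver to decide satisfiability of a circuit with AND and NOT gates. Let $m$ be the total number of its inputs and AND gates.

(1) *Encoding the circuit by symbols.* Satisfiability can be expressed by $\mathbb F_2$-affine equations on a triple $(\mathbf s,\mathbf t,\mathbf s\circ\mathbf t)$ with $\mathbf s,\mathbf t\in\mathbb F^m$. The equations force all entries into $\{0,1\}$. An input is a coordinate of $\mathbf s$, and AND gate $i$ has arguments $s_i,t_i$ and value $s_it_i$. The wiring, the negations and the output condition are affine. Call these the *circuit equations*.

Let $\Sigma=\mathbb F^2$, and introduce bits $X_{i,\sigma}$ for $i\in[N]$ and $\sigma=(\sigma',\sigma'')\in\Sigma$. Define $\bar a,\bar b,\bar c\in\mathbb F^N$ by
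$$\bar a_i=\sum_\sigma X_{i,\sigma}\sigma',\qquad\bar b_i=\sum_\sigma X_{i,\sigma}\sigma'',\qquad\bar c_i=\sum_\sigma X_{i,\sigma}\sigma'\sigma''.$$
Impose three conditions:

- $\sum_\sigma X_{i,\sigma}=1$ in $\mathbb F_2$ for every $i$;
- $\bar a$ and $\bar b$ are tails of words of $\mathcal A$;
- $(\lambda\bar a,\lambda\bar b,\lambda\bar c)$ satisfies the circuit equations.

Together they form a binary linear system $HX=h$.

Suppose a solution has at most one 1 for each $i$. Then $\bar c=\bar a\circ\bar b$. By Fact 5.3(b), applied also with the all-one word, $\lambda\bar c=\lambda\bar a\circ\lambda\bar b$. So the circuit is satisfiable.

Conversely, let $\mathbf s,\mathbf t$ solve the circuit equations. Choose independent uniform words $a,b\in\mathcal A$ with these heads, and put $\sigma_i=(a_{m+i},b_{m+i})$. The indicator bits of $\sigma_1,\ldots,\sigma_N$ solve $HX=h$. By Fact 5.3(a), any $m$ of the symbols $\sigma_i$ are independent and uniform.

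(2) *A code for the linear system.* The equation $HX=h$ says that $(X,1)$ is orthogonal to the row space of $[H\mid h]$. Append to each word of that row space its encoding under a binary linear code of constant rate that corrects a constant fraction of errors in polynomial time [15].

The result is a linear code $K$ of length $M=O(m)$ whose decoder corrects $\gamma_0M$ errors, for an absolute constant $\gamma_0>0$. We have $HX=h$ iff $(X,1,0,\ldots,0)\perp K$.

Fix a constant $\rho\le\gamma_0/2$ so small that $24\rho M\le m$ for all $m$. Take $T,L,E,w,\eta$ from Lemma 5.5.

(3) *The theory.* There is an atom $g$, an atom $z_{i,\sigma,\ell}$ for each $i\in[N]$, $\sigma\in\Sigma$, $\ell\in[L]$, and an atom $y_r$ for each row $r$ of $T$.

Define a vector $\hat z$ indexed by the columns of $T$. The $L$ input columns for the coordinate $X_{i,\sigma}$ hold the atoms $z_{i,\sigma,\ell}$. One input column for the coordinate of $h$ holds $g$. All other entries are 0. The theory states that:

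- $g$ is true;
- no two atoms $z_{i,\sigma,\ell}$ with the same $i$ are both true;
- $T^{\mathsf T}y=\hat z$.

Split each equation of the last system into equations on at most three atoms, using new atoms for partial sums of the $y_r$. Write these equations as clauses. The theory has width 3 and $n\le3w^2E$ atoms.

The system $T^{\mathsf T}y=\hat z$ is solvable in $y$ iff $\hat z\perp\ker T$. By Lemma 5.5(b), when $g=1$ this holds iff the sums $X_{i,\sigma}=\sum_\ell z_{i,\sigma,\ell}$ satisfy $HX=h$. So the theory has a model iff the circuit is satisfiable.

For a satisfiable circuit, choose the intended interpretation at random. Take the symbols $\sigma_i$ as in (1), and independent uniform *addresses* $\ell_i\in[L]$. Make $g$ and the atoms $z_{i,\sigma_i,\ell_i}$ true, and the other $z$-atoms false. Let $y$ be a uniform solution of $T^{\mathsf T}y=\hat z$.

Put $\varepsilon=\eta/(3w^3)$. A question about a partial sum can be replaced by at most $w$ questions about $y$. A $(3,\varepsilon)$-solver thus asks at most $\eta E$ questions about $y$ and $z$.

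(4) *Answering questions about $y$ from $z$.* Use Lemma 5.6 with $G=T^{\mathsf T}$. Let $P$ be the set of rows $r$ for which $y_r$ is eventually asked. Every value needed has the form $\langle c,\hat z\rangle$ with $c$ in the subspace
$$V=\{c:\ Tc\text{ is supported on }P\}.$$

By Lemma 5.5(c), the input part of $c\in V$ is a word of $K^{(L)}$ plus an error $e(c)$ of weight at most $\rho E$. We can compute $e(c)$: majorities over the $L$ copies leave at most $2\rho M$ errors, and the decoder of $K$ removes them. The vector $\hat z$ vanishes outside the input columns and is orthogonal to $K^{(L)}$. Hence $\langle c,\hat z\rangle=\langle e(c),\hat z\rangle$, and it suffices to ask about the $z$-atoms in the support of $e(c)$.

The minimum distance of $K^{(L)}$ exceeds $2\gamma_0E\ge4\rho E$. For $c,c'\in V$, the word $e(c)+e(c')+e(c+c')$ lies in $K^{(L)}$ and has weight at most $3\rho E$, so it is zero. Thus $e(V)$ is a subspace. Each coordinate in the union of its supports equals 1 in half of its vectors. That union therefore has size at most $2\rho E$.

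Including the direct questions, at most $3\rho E\le mL/8$ questions about $z$ are needed.

(5) *Answering questions about $z$ without an oracle.* Choose the addresses $\ell_i$ ourselves. When $z_{i,\sigma,\ell}$ is asked with $\ell\ne\ell_i$, answer no. At the first question with $\ell=\ell_i$, draw $\sigma_i$ uniformly, and answer accordingly from then on. By (1), this imitation is exact as long as at most $m$ symbols have been drawn.

At most $m/4$ indices $i$ receive more than $L/2$ questions. A question about an index with at most $L/2$ earlier questions causes a draw with conditional probability at most $2/L$. The number of these draws is dominated by a binomial variable of mean at most $m/4$. By the Chernoff bound it exceeds $3m/4$ with probability at most $e^{-m/4}$.

For a satisfiable circuit, the solver with the imitated oracle therefore finds a model with probability at least $\alpha-e^{-m/4}$. For an unsatisfiable circuit there is no model to find. We cut the run off at its time and question bounds and check its output. This gives NP = RP.

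Finally, the empty knowledge base satisfies every constraint of the theory except $\rightarrow g$. So the theory is itself an update problem of width 3. The statement about updaters follows by Markov's inequality. □

### 5.3. Almost every atom must be asked

We now replace each atom by a sum of new atoms. The sums overlap in such a way that any small fraction of the new atoms protects most of the old ones.

Put $\varepsilon'=\varepsilon/2$. Let $\delta=2^{-a}\le\min(1/8,\varepsilon'/2)$, with $a$ an integer, and set
$$r=\lceil(3/\varepsilon')\ln(1/\delta)\rceil,\qquad\theta=\delta^8,\qquad n_0=8m/\delta.$$
Let $G_0$ be a random binary $m\times n_0$ matrix with independent columns. Each column is the sum of $r$ independent uniformly chosen unit vectors.

For a set $U$ of columns, let $V_U\subseteq\mathbb F_2^m$ be the space orthogonal to them. Two coordinates are in the same *$U$-class* if every vector of $V_U$ takes the same value on both.

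**Lemma 5.8.** *With probability $1-o(1)$ as $m\to\infty$, the following holds for every set $U$ of $8m$ columns: at most $\varepsilon'm$ coordinates lie in $U$-classes of size below $\theta m$.*

**Proof.** Call a map $f:[m]\to\mathbb F_2^{8a}$ *spread* if, for independent uniform $v_1,\ldots,v_r\in[m]$,
$$\Pr[f(v_1)+\cdots+f(v_r)=0]\le2\delta^3.$$
Extend each such map linearly to $\mathbb F_2^m$. There are $\delta^{-8m}$ maps and at most $(e/\delta)^{8m}$ sets $U$. So the probability that some spread map vanishes on all columns of some $U$ is at most $(2e\delta)^{8m}=o(1)$. It remains to show that a failure of the conclusion yields such a map.

Suppose that for some $U$ the set $B$ of coordinates in small classes has more than $\varepsilon'm$ elements. Draw $8a$ independent uniform vectors from $V_U$, and let $f(v)$ list their entries at coordinate $v$. This map vanishes on the columns in $U$.

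Coordinates in different classes get the same value with probability $2^{-8a}=\theta$. The expected number of ordered pairs in $B$ with equal values is therefore at most $|B|\theta m+|B|^2\theta\le2\theta m^2$. Fix an $f$ that meets this bound. It takes each value at most $\sqrt{2\theta}\,m$ times on $B$.

The probability that none of $v_1,\ldots,v_r$ lies in $B$ is at most $(1-\varepsilon')^r\le\delta^3$. Otherwise, condition on which $v_i$ is the first to lie in $B$, and on the values of all the others. That $v_i$ is uniform in $B$, so the sum is zero with probability at most $\sqrt{2\theta}/\varepsilon'\le\delta^3$. Hence $f$ is spread. □

**Theorem 5.9.** *There is a constant $C$ such that, unless NP = RP, the following holds for all sufficiently large $k$. There is no $(k,1-C\log k/k)$-solver, and no updater for width $k$ asks at most $(1-C\log k/k)n$ questions on average. This is so even if $KB$ is empty and $IC$ is a single fact.*

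**Proof.** Put $D=\lceil8r/(\varepsilon'\delta)\rceil$. We turn a $(3(D+1),1-2\delta)$-solver into a $(3,\varepsilon)$-solver. Since $D=O(\delta^{-1}\log\delta^{-1})$, we may take $\delta=\Theta(\log k/k)$. The theorem then follows from Theorem 5.7 and Lemma 3.3.

(1) *The theory.* Let $\psi$ be a theory of width 3 on $m$ atoms, with an oracle for a model $u$. Draw $G_0$, and assume that the conclusion of Lemma 5.8 holds. Call a row *heavy* if it has more than $D$ ones. There are at most $rn_0$ ones in total, so at most $\varepsilon'm$ rows are heavy.

Replace the heavy rows by zero rows and append an $m\times m$ identity matrix. The resulting matrix $G$ has full row rank and $n=n_0+m$ columns.

Substitute $(Gy)_v$ for each atom $v$ of $\psi$, and expand into clauses. This gives a theory $\psi'$ of width $3(D+1)$ whose models are the vectors $y$ for which $Gy$ is a model of $\psi$.

(2) *The values needed.* Run the given solver on $\psi'$, imitating a uniform solution of $Gy=u$ by Lemma 5.6. The solver leaves at least $2\delta n\ge16m$ atoms unasked. Hence some set $U$ of $8m$ columns of $G_0$ is never asked.

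Each value needed has the form $\langle c,u\rangle$, where $c^{\mathsf T}G$ vanishes on $U$. Let $c^\circ$ be $c$ with its heavy coordinates set to zero. Then $c^\circ\in V_U$. We ask about all heavy coordinates of $u$ at the start, so only the values $\langle c^\circ,u\rangle$ remain to be found.

(3) *Supplying these values.* Maintain the partition of $[m]$ into the blocks on which all vectors $c^\circ$ used so far are constant. It suffices to know the parity of $u$ on each block. Call a block *small* if it has fewer than $\theta m$ elements, and *large* otherwise.

When a small block appears, ask about all its coordinates. Every block is a union of $U$-classes, so by Lemma 5.8 this costs at most $\varepsilon'm$ questions in total.

Guess the parity of the initial block $[m]$. When a large block splits into two large blocks, guess the parity of one part and compute that of the other. When a small block splits off, the parity of the remainder is computed without a guess.

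The large blocks that have no large descendant are pairwise disjoint, so there are at most $1/\theta$ of them. Hence at most $1/\theta$ guesses are made. If we guess by tossing coins, all guesses are right with probability at least $2^{-1/\theta}$, whatever the other random choices are. In that case the imitation is exact.

We have asked at most $2\varepsilon'm=\varepsilon m$ questions. (If $G_0$ is bad, we stop at this bound.) We obtain a model $Gy$ of $\psi$ with probability at least $2^{-1/\theta}(\alpha-o(1))$, a positive constant. □

### 5.4. The cost of an error

**Theorem 5.10.** *Assume NP ≠ RP, and let $0<\gamma<1/2$. For all sufficiently large $k$:*

*(a) no deterministic updater for width $k$ asks at most $(1-\gamma)kd$ questions;*

*(b) no updater for width $k$ asks at most $(\frac12-\gamma)kd$ questions on average.*

**Proof.** By Theorem 5.9 there is a $k_0$ for which no $(k_0,1-\gamma/4)$-solver exists. We build such a solver from either kind of updater.

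Put $\eta=\gamma/24$ and $\xi=\gamma^2/32$. Fix an integer $t\ge1/\eta$ with $e^{-2\eta^2t}\le\gamma^2/16$. Let $k\ge k_0t$ be large, and put $L=k-1$.

(1) *A balanced function.* A *box* is a product of $t$ nonempty subsets of $[L]$. It is *wide* if at least two of these have size at least $\eta L$. For large $L$ there is a function $F:[L]^t\to\{0,1\}$ that takes each value on at least a fraction $(1-\xi)/2$ of every wide box.

To see this, it is enough to treat boxes with two large sides and singletons elsewhere, since every wide box is a disjoint union of these. There are at most $t^2L^t4^L$ of them. By Hoeffding's inequality, a random $F$ fails on a given one with probability at most $2\exp(-\xi^2\eta^2L^2/2)$. The union bound is below 1 for large $L$.

(2) *The update problem.* Let $\psi$ be a theory of width $k_0$ on $m$ atoms, with an oracle for a model $u$. For each atom $v$ of $\psi$, introduce $t$ *rows* of atoms $z_{v,i,1},\ldots,z_{v,i,L}$. Add an atom $g$. The theory $IT$ has two kinds of constraints.

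- For each row it contains $g\rightarrow z_{v,i,1},\ldots,z_{v,i,L}$.
- Take a constraint of $\psi$, and choose a tuple $\ell^v\in[L]^t$ for each of its atoms $v$ so that the values $F(\ell^v)$ falsify it. For every such choice, $IT$ denies the conjunction of the atoms $z_{v,i,\ell^v_i}$.

Let $KB$ be empty and $IC=(\rightarrow g)$. The width is $k$. From any solution we get a model of $\psi$ by choosing one true atom in each row and applying $F$.

The intended interpretations that we use make $g$ and exactly one atom per row true, in such a way that the tuple of each $v$ lies in $F^{-1}(u_v)$. They have $d=tm+1$. At any moment, the tuples in $[L]^t$ that are consistent with the answers about $v$ form a box.

(3) *Deterministic updaters.* All rows are initially *open*. Answer no to a question about an open row as long as this leaves at least $\eta L$ of its atoms unasked. Otherwise *close* the row: choose its true atom among those not yet answered, and answer accordingly from then on.

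There is one exception. If a row is to be closed when only two rows of $v$ are open, first ask for $u_v$. Then close both rows so that $F$ takes the value $u_v$. This is possible because the current box is wide.

For the same reason, the answers always extend to an intended interpretation as in (2). The updater therefore succeeds within its bound. Each question about $u$ is charged to at least $(t-1)(1-\eta)L\ge(1-\eta)^2tL$ questions of the updater. For large $k$ and $m$, the number of questions about $u$ is thus at most
$$\frac{(1-\gamma)k(tm+1)}{(1-\eta)^2t(k-1)}\le(1-\gamma/4)m.$$
This proves (a).

(4) *Randomized updaters: the imitation.* The intended interpretation must now be independent of the updater's coins. Let $\mu_b$ be the uniform distribution on $F^{-1}(b)$. We imitate an interpretation whose tuples are independent, with the tuple of $v$ drawn from $\mu_{u_v}$. We use the coupling of [17].

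For a set $R$ of tuples, put $\nu(R)=\min(\mu_0(R),\mu_1(R))$. A question about $v$ splits its current box $R$ into $R_0$ and $R_1$, according to the answer. We have $\nu(R_0)+\nu(R_1)\le\nu(R)$.

While $u_v$ has not been asked, give answer $j$ with probability $\nu(R_j)/\nu(R)$. With the remaining probability, ask for $u_v$. From that moment on, starting with the current question, give answer $j$ with probability proportional to $\mu_{u_v}(R_j)-\nu(R_j)$.

By induction along any sequence of questions, a box $R$ is reached with $u_v$ unasked with probability $\nu(R)$. It is reached with $u_v$ asked with probability $\mu_{u_v}(R)-\nu(R)$. The total is $\mu_{u_v}(R)$, so the imitation is exact.

(5) *The value $u_v$ is rarely asked early.* Say that $u_v$ is asked *early* if this happens within the first $q=\lfloor(\frac12-3\eta)tL\rfloor$ questions about $v$. Fix the updater's coins and the coins used for the other atoms of $\psi$. The first $q$ questions about $v$ then form a decision tree. The probability that $u_v$ is not asked early is the sum of $\nu(R)$ over its leaves $R$.

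Let $\mu$ be the uniform distribution on $[L]^t$. For a wide leaf, (1) gives
$$\nu(R)\ge\frac{1-\xi}{1+\xi}\,\mu(R)\ge(1-2\xi)\mu(R).$$

Under $\mu$, let $\tau_i$ be the number of questions about row $i$ that it would take to meet its true atom. Until it is met, that atom is uniform among the unasked atoms of the row. So the $\tau_i$ can be drawn in advance, independently and uniformly from $[L]$.

A row with fewer than $\eta L$ candidates left has received at least $\tau_i-\eta L$ questions. At a leaf that is not wide, this is true of all rows but at most one. Hence
$$\sum_i\tau_i\le q+\eta tL+L\le(\tfrac12-\eta)tL.$$
By Hoeffding's inequality this has probability at most $e^{-2\eta^2t}$. So $u_v$ is asked early with probability at most $2\xi+e^{-2\eta^2t}\le\gamma^2/8$.

(6) *Counting.* By Markov's inequality, more than $\gamma m/4$ values are asked early with probability at most $\gamma/2$. Also by Markov's inequality, the updater asks at most $(1-\gamma)kd/2$ questions with probability at least $\gamma$. In that event, for large $k$ and $m$, the number of atoms $v$ that receive more than $q$ questions is at most
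$$\frac{(1-\gamma)k(tm+1)}{(1-6\eta)t(k-1)}\le(1-\gamma/2)m.$$

With probability at least $\gamma/2$ we therefore obtain a model of $\psi$ after at most $(1-\gamma/4)m$ questions about $u$. Stopping at this bound gives the required solver, and proves (b). □

## 6. Discussion

It is argued in [6] that an oracle and a backtracking search play similar roles. In one direction this is clear, since $q$ questions can be replaced by a search through $2^q$ sequences of answers.

The converse fails unless NP = RP. In Lemma 5.5 we may take $L$ as large as any fixed power of the circuit size, without changing the constants. All the lower-bound proofs remain valid if the updater is also told how its instance was built. For any fixed $\kappa>0$, the hard instances can then be solved without an oracle in time $2^{O(n^\kappa)}$, by trying all inputs of the circuit. Yet in polynomial time they need linearly many questions. The oracle can only report atoms of one model, and these need not include the few decisions on which the search depends.

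The lower bounds are not affected by allowing the updater to induce general clauses. They use only the fact that the least model of its output can be computed in polynomial time. They also apply to the full oracle of [6], which answers existential questions too, because the hard instances can be written with propositional atoms. Our upper bounds are attained by asserting and retracting facts, and say nothing about the generality of the resulting knowledge base.

Theorem 5.2 extends to a session in which the constraints arrive one at a time, provided that the sequence and $I$ are fixed in advance. If $U$ and $v$ are kept between updates, the session is a single run of Algorithm 2. The bound then covers the whole session.

Two questions remain open. The fraction of atoms that a randomized updater can leave unasked lies between $1/(30k)$ and $O(\log k/k)$, and we have not closed this gap. We also do not know a deterministic counterpart of Theorem 5.2.

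## 7. Related work

Theory revision with queries [9] counts the questions needed to identify a target formula. Interactive data cleaning [4] uses an oracle to correct the answer to a database query. In the trial-and-error model [2], the constraints themselves are hidden. In belief updating the constraints are known and any model is acceptable, so the need for questions is purely computational.

The closest precedent for Theorem 5.2 is the satisfiability coding lemma of Paturi, Pudlák and Zane [20]. It saves $n/k$ questions on average when the intended model is *isolated*, that is, when changing any one atom violates a constraint. It guarantees no saving when every single atom can be changed. Theorem 5.2 holds for every model. The conditioning argument in step (3) of its proof is of the kind used for the switching lemma [11].

Lower bounds on questions would follow from the exponential time hypotheses of [12], by enumerating the answers. These hypotheses have recently been reported false (see [18]), and we do not use them. Exponential bounds with exponent close to $n$ are also known for restricted proof systems [1]. The bounds proved here apply to all polynomial-time algorithms.

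Imitating an oracle without a witness is the method of zero-knowledge PCPs [16, 10], private circuits [14] and proofs based on multiparty computation [13]. In [10], for example, the proof length is polynomial in the number of probes tolerated. For our purpose the number of probes must approach the total length.

Several ingredients of the proofs are borrowed. The encoding in step (1) of Theorem 5.7 is the secret sharing of Chen and Cramer [5]. Hiding a value at a random address is related to the locks of [16]. The substitution of overlapping sums follows its use in proof complexity [21], and the coupling in Theorem 5.10 is from [17]. To our knowledge, Theorems 5.2, 5.9 and 5.10 are new.

## 8. Conclusion

Unless NP = RP, polynomial-time belief updating with functor-free constraints of large width $k$ costs about $k$ questions per error in the worst case, and about $k/2$ with randomization. The diagnosis loop of De Raedt and Bruynooghe, applied to facts, attains both figures. Under the same assumption, inserting one fact can require questions about all but a fraction $O(\log k/k)$ of the atoms. By guessing before asking, an expected fraction $1/(30k)$ of the questions can always be saved.
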